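\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ts}{\theta^\star}
\newcommand{\ws}{w^\star}
\newcommand{\Ns}{N^\star}

\title{\Large\bf Recursive Learning Beyond Linear Estimators:\\ A Universal Sample Size and a Barrier for Convex Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose a generative model is refitted in every round on $n$ fresh real observations and $m$ samples from its predecessor. For asymptotically linear estimators, the optimally weighted loop is known to be worth $\Ns=(n+\sqrt{n^2+4nm})/2$ real observations. When $m=n$, this is $n$ times the golden ratio. We determine how far this law extends in the Gaussian sequence model, with no restriction on the dimension or on the closed parameter set. First, \emph{every} estimator based on $\Ns/7$ real observations has a recursive version whose long-run error is as small, up to absolute constants, at every parameter and in every tail. The construction uses tempered posterior sampling, whose stationary law we compute exactly for an arbitrary prior. Second, no learner that stays in the parameter set can give such a guarantee beyond $12\Ns$. Third, convex regularization cannot achieve the law. For sparse means we find the exact minimax long-run risk over all non-expansive weighted learners. In the very sparse limit, every fixed positive weight on synthetic data increases this risk. At $m=n$, golden-ratio weighting multiplies it by $1.382$ instead of $0.618$.
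\end{abstract}

\section{Introduction}

A generative model that is repeatedly trained on the output of its predecessors can lose the distribution it was meant to learn. This is called model collapse \citep{shumailov}. Known remedies include keeping the original data \citep{bertrand}, accumulating all data \citep{gerstgrasser}, and adding fresh real data in every round \citep{alemohammad}. In the last setting old real data are discarded, so the synthetic sample is the only record of them.

\citet{he} measured the value of this record. They give weight $w$ to $n$ real observations and weight $1-w$ to $m$ synthetic ones. With $k=n/m$, the limiting error is that of one real batch multiplied by
\begin{equation}\label{eq:C}
C(w,k)=\frac{w^2+(1-w)^2k}{2w-w^2},\qquad
\min_{0<w\le1}C(w,k)=C(\ws,k)=\ws=\frac{\sqrt{k^2+4k}-k}{2}.
\end{equation}
This is exact for a Gaussian mean. It holds asymptotically for covariance matrices, generalized linear models and the empirical distribution function. In these problems the loop is therefore worth
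\[
\Ns=\frac{n}{\ws}=\frac{n+\sqrt{n^2+4nm}}{2}
\]
real observations. \citet{garg} recovered the golden ratio for minimum-norm interpolation and computed the limiting risk of ridge regression. Other recent work treats contaminated or accumulated samples \citep{amin,bakshi,kanabar,turgeman} and variable screening from recursive labels \citep{zhang}.

The results on $\Ns$ rely on linearity of the estimator, exact or asymptotic, which lets the errors of different rounds average out. Estimators that adapt to sparsity, rank or smoothness are far from linear. They remove features that are too weak to be seen in the current data. A removed feature is missing from the next synthetic sample, so it is unclear whether evidence for it can ever accumulate. This leads to three questions.
\begin{itemize}
\item[Q1:] Is the loop worth $\Ns$ observations for arbitrary model classes and estimators?
\item[Q2:] Could another use of the two samples guarantee much more?
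\item[Q3:] Does weighted training with a convex regularizer obtain the gain?
\end{itemize}
We answer them in the Gaussian sequence model. Our contributions are the following.
\begin{itemize}
\item[(1)] \textbf{An Exactly Solvable Loop.} At one particular temperature, weighted posterior sampling is reversible for every prior and has an explicit stationary law (Theorem~\ref{thm:gibbs}).
\item[(2)] \textbf{Universality of $\Ns$.} Every estimator based on $\Ns/7$ real observations is matched by a recursive learner, up to absolute constants and at all parameters simultaneously (Theorem~\ref{thm:universal}, Corollary~\ref{cor:main}). For learners that stay in the model class, this is impossible beyond $12\Ns$ (Theorem~\ref{thm:converse}).
\item[(3)] \textbf{A Barrier for Convex Learners.} For $s$-sparse means in $\R^p$, the Lasso is exactly minimax among all non-expansive weighted learners (Theorem~\ref{thm:sparse}). With the best weight its risk has order
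\[
\frac sn\log\Big(1+\ws\sqrt{p/s}\Big),\qquad\text{whereas (2) attains}\qquad \frac sn\,\ws\log(ep/s).
\]
The gap can be of order $\sqrt{p/s}/\log(ep/s)$, although the Lasso is rate optimal on real data. A similar barrier holds for low-rank matrices (Theorem~\ref{thm:blocks}).
\end{itemize}

Several ingredients have precedents. \citet{griffiths} observed that posterior sampling on purely synthetic data is a Gibbs sampler that converges to the prior. Our chain has the form of a Gaussian auxiliary-variable sampler \citep{titsias,lee}. The idea that Gaussian estimation noise can be absorbed without breaking detailed balance appears in \citet{ceperley}. Here the real batch supplies part of the auxiliary noise, together with a tilt toward the unknown parameter. Priors on nets are classical \citep{ghosal}. On real data, the bias of convex estimators at large signals was studied by \citet{bellec}, and lower bounds over all convex penalties by \citet{celentano}. To our knowledge, results (1)--(3) are new.

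Section~\ref{sec:prelim} sets up the framework. Section~\ref{sec:posterior} answers Q1 and Q2, and Section~\ref{sec:convex} answers Q3. Section~\ref{sec:conclusion} states the limitations. All proofs are in the supplement at the end.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
The Euclidean norm is $\|\cdot\|$, and $B(\theta,r)$ is the closed ball. We write $x_+=\max(x,0)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. For real $N>0$, an \emph{estimator based on $N$ observations} is a possibly randomized function $\delta$ of a vector with law $\cN(\theta,I_p/N)$. For integer $N$, sufficiency shows that this covers every estimator based on $N$ draws from $\cN(\theta,I_p)$. The minimax risk on real data is
\[
\mathcal R(\Theta,N)=\inf_\delta\sup_{\theta\in\Theta}\E_\theta\|\delta-\theta\|^2 .
\]

\subsection{Recursive Training with Fresh Data}
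Let $\Theta\subset\R^p$ be nonempty and closed, and let $\ts\in\Theta$ be unknown. In round $t\ge1$ we receive $n$ real observations from $\cN(\ts,I_p)$ and $m$ synthetic observations from $\cN(\theta_{t-1},I_p)$, all with fresh independent noise. Fixed-design regression is an example: $\theta$ lists the values of a function at $p$ design points, and $\Theta$ describes the function class.

\begin{definition}[Recursive Learners]\label{def:learner}
A \emph{learner} consists of a fixed initial value $\theta_0$ and one measurable, possibly randomized, rule that maps the two samples of round $t$ to $\theta_t$. It is \emph{proper} if all its values lie in $\Theta$. It is \emph{weighted}, with weight $w\in(0,1]$, if it uses the data only through
\[
y_t=w\cdot(\text{real sample mean})+(1-w)\cdot(\text{synthetic sample mean}).
\]
Its long-run risk is $\Err(\ts)=\limsup_{t\to\infty}\E\|\theta_t-\ts\|^2$.
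\end{definition}

The weighted negative log-likelihood of \citet{he} equals $\frac12\|\theta-y_t\|^2$ up to an additive constant. Hence every method built on that objective is weighted. Put
\[
\rho=1-w,\qquad \sigma^2=\frac{w^2}{n}+\frac{\rho^2}{m},\qquad \tau^2=\frac{\sigma^2}{1-\rho^2}=\frac{C(w,k)}{n}.
\]
Then, with independent $Z_t\sim\cN(0,I_p)$,
\begin{equation}\label{eq:y}
y_t=\rho\theta_{t-1}+w\ts+\sigma Z_t .
\end{equation}
We also use $\sqrt{n(n+m)}\le\Ns\le n+\sqrt{nm}$.

\begin{remark}
As in \citet{he}, the model that is evaluated is the one that generates the next synthetic sample. This is the source of the difficulty. One could generate from the unregularized mean and regularize a separate copy. The generating model would then have risk $p/\Ns$, which is useless in high dimension.
\end{remark}

\section{Weighted Recursive Posterior Sampling}\label{sec:posterior}

\subsection{The Stationary Law}
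\textbf{Estimation.} For $0<w<1$ define
\begin{equation}\label{eq:beta}
\beta=\beta(w)=\frac{w\rho}{\sigma^2}=\Big(\frac{w}{\rho n}+\frac{\rho}{wm}\Big)^{-1}=\frac{1-w}{2-w}\cdot\frac{n}{C(w,k)} .
\end{equation}
By a \emph{prior} we mean a nonzero Borel measure $\pi$ on $\Theta$ such that $\int e^{-\beta\|\theta-z\|^2/2}\pi(d\theta)<\infty$ for all $z\in\R^p$. The \emph{posterior sampler} draws $\theta_t$ from
\begin{equation}\label{eq:Q}
Q(d\theta\mid y_t)\ \propto\ \exp\Big\{-\frac{\beta}{2w}\|\theta-y_t\|^2\Big\}\,\pi(d\theta).
\end{equation}

\noindent\textbf{Theoretical Analysis.} The temperature in \eqref{eq:Q} makes the loop exactly solvable.

\begin{theorem}\label{thm:gibbs}
For every prior $\pi$ and every $\ts\in\R^p$, the chain $(\theta_t)$ is reversible with respect to
\[
\mu(d\theta)\ \propto\ \exp\Big\{-\frac\beta2\|\theta-\ts\|^2\Big\}\,\pi(d\theta).
\]
From every initial value, the law of $\theta_t$ converges to $\mu$ in total variation. If $\theta_0$ is an atom of $\pi$, or $\pi$ has bounded support, then $\Err(\ts)=\int\|\theta-\ts\|^2\mu(d\theta)$.
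\end{theorem}

Thus the long-run model is a draw from the posterior given $\beta$ real observations whose mean is exactly $\ts$. No convexity or smoothness is needed. By \eqref{eq:beta}, $\beta$ is largest at
\[
w^\circ=\frac{\sqrt n}{\sqrt n+\sqrt m},\qquad\text{where}\qquad \beta(w^\circ)=\frac{\sqrt{nm}}{2}.
\]
At this weight, \eqref{eq:Q} raises the synthetic likelihood to the power $1/2$ and the real likelihood to the power $\frac12\sqrt{m/n}$.

\subsection{Arbitrary Estimators}
The next theorem converts any estimator into a prior.

\begin{theorem}\label{thm:universal}
Let $0<w<1$, and let $\delta$ be any estimator based on $N\le\beta(w)/3$ observations. There is a countable set $\Lambda\subset\Theta$ whose counting measure is a prior with the following property. Started at any point of $\Lambda$, the posterior sampler satisfies, for all $\ts\in\Theta$ and $x\ge0$,
\begin{align}
\lim_{t\to\infty}\PP\big(\|\theta_t-\ts\|>6x\big)&\le4\,\PP_{\ts}\big(\|\delta-\ts\|>x\big),\label{eq:tail}\\
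\Err(\ts)&\le144\,\E_{\ts}\|\delta-\ts\|^2 .\label{eq:risk}
\end{align}
\end{theorem}

One learner satisfies these bounds at all parameters. Consequently minimax rates, adaptive rates, oracle inequalities and deviation bounds for the Euclidean error of $\delta$ all transfer to the loop, up to the stated constants. The constants do not depend on $p$, $\Theta$, $\delta$, $n$ or $m$.

\medskip\noindent\textbf{Optimality of the Sample Size.} The following lower bound applies to every proper learner, weighted or not.

\begin{theorem}\label{thm:converse}
Let $\Theta$ consist of two points at distance $D$. Every proper learner satisfies
\[
\max_{\ts\in\Theta}\ \lim_{t\to\infty}\PP(\theta_t\ne\ts)\ \ge\ \tfrac13\exp\big(-\tfrac32\Ns D^2\big).
\]
\end{theorem}

Together, the two theorems answer Q1 and Q2.

\begin{corollary}\label{cor:main}
Fix $n,m,p\ge1$.
\begin{itemize}
\item[(1)] If $N\le\Ns/7$, then for every closed $\Theta$ and every estimator based on $N$ observations, some proper weighted learner satisfies \eqref{eq:tail} and \eqref{eq:risk}.
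\item[(2)] If $N>12\Ns$, then for every $c<\infty$ there are a closed set $\Theta$ and an estimator $\delta$ based on $N$ observations such that every proper learner has
\[
\sup_{\ts\in\Theta}\Err(\ts)>c\sup_{\ts\in\Theta}\E_{\ts}\|\delta-\ts\|^2 .
\]
\end{itemize}
\end{corollary}

\begin{remark}
Direct pooling corresponds to $w_0=n/(n+m)$, for which $\beta(w_0)=nm/(n+m)$. Rule \eqref{eq:Q} then raises the pooled likelihood to the power $m/(n+m)$ and need not know which observations are real. So for every $m\ge n$, Theorem~\ref{thm:universal} matches any estimator based on $n/6$ observations without source labels.
\end{remark}

\subsection{Two Cases with Small Constants}
For worst-case risk over a convex class, a different prior gives the constant $4$ at the full sample size $\Ns$.

\begin{proposition}\label{prop:convex}
For every compact convex $\Theta$ and all $n,m$, some proper weighted learner satisfies $\sup_{\ts\in\Theta}\Err(\ts)\le4\,\mathcal R(\Theta,\Ns)$.
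\end{proposition}

For sparse means the learner can be made explicit. Let $\Theta_s$ be the set of vectors in $\R^p$ with at most $s$ nonzero coordinates, where $1\le s\le p$.

\begin{proposition}\label{prop:spike}
Take $w=w^\circ$, $\beta=\sqrt{nm}/2$, $q=s/p$ and $\theta_0=0$. Independently for each coordinate $i$, set $\theta_{t,i}=0$ with probability $\{1+q\sqrt w\,e^{\beta y_{t,i}^2/(2w)}\}^{-1}$, and otherwise draw $\theta_{t,i}\sim\cN(y_{t,i},w/\beta)$. Then
\[
\sup_{\ts\in\Theta_s}\Err(\ts)\le\frac{4s\{1+\log(1+p/s)\}}{\sqrt{nm}} .
\]
For every $\ts$, the chain has spectral gap at least $qw^{3/2}/2$.
\end{proposition}

Given $y_t$, one update takes $O(p)$ operations, and the relaxation time is polynomial in $p/s$ and $m/n$.

\section{Convex Learners}\label{sec:convex}

We now turn to Q3. Call a weighted learner \emph{non-expansive} if
\[
\theta_t=A(y_t),\qquad \|A(y)-A(y')\|\le\|y-y'\|\quad\text{for all }y,y'\in\R^p .
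\]
This class contains weighted maximum likelihood with any closed convex penalty or constraint, since proximal maps are non-expansive. Ridge regression, the Lasso, SLOPE, and nuclear-norm or total-variation penalties are examples. It also contains averages and compositions of these methods, and posterior means under log-concave priors. The map $A$ may be tuned using $n,m,w$ and $\Theta$, and it need not be proper. We write $\Err(A,\ts)$ for its long-run risk and define
\[
R_w(\Theta)=\inf_{A\text{ non-expansive}}\ \sup_{\ts\in\Theta}\Err(A,\ts).
\]

\subsection{Sparse Means}
Let $S_\lambda(x)=\mathrm{sign}(x)(|x|-\lambda)_+$. Let $V(\lambda)=\lim_t\E\xi_t^2$ for the scalar recursion
\begin{equation}\label{eq:xi}
\xi_t=S_\lambda(\rho\xi_{t-1}+\sigma z_t),\qquad \xi_0=0,
\end{equation}
where the $z_t$ are independent standard normal variables.

\begin{theorem}\label{thm:sparse}
For all $n,m\ge1$, $1\le s\le p$ and $0<w\le1$,
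\[
R_w(\Theta_s)=\min_{\lambda\ge0}\Big\{s\Big(\frac{C(w,k)}{n}+\frac{\lambda^2}{w^2}\Big)+(p-s)V(\lambda)\Big\}.
\]
The value is attained by applying $S_\lambda$ to each coordinate, that is, by the Lasso.
\end{theorem}

For $s=p$ this is the formula of \citet{he}, now as a lower bound for all non-expansive learners. For $s<p$ a conflict appears. A non-expansive learner that suppresses noise on the empty coordinates must also shrink large signals. The loop applies this shrinkage in every round, and it accumulates to a bias of $\lambda/w$.

\begin{corollary}\label{cor:sparse}
The risk $R_w(\Theta_s)$ behaves as follows.
\begin{itemize}
\item[(1)] \textnormal{Any Weight:} uniformly in all parameters,
\[
R_w(\Theta_s)\asymp\frac sn\Big(1+\frac{k(1-w)^2}{w^2}\Big)\log\Big(1+w\sqrt{p/s}\Big).
\]
\item[(2)] \textnormal{Best Weight:} $\displaystyle\inf_wR_w(\Theta_s)\asymp\frac sn\log\Big(1+\ws\sqrt{p/s}\Big)$.
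\item[(3)] \textnormal{Very Sparse Limit:} for fixed $n,m,w$, as $p/s\to\infty$,
\[
R_w(\Theta_s)=(1+o(1))\,\frac{2s\log(p/s)}{n}\Big(1+\frac{k(1-w)^2}{w^2}\Big).
\]
\end{itemize}
\end{corollary}

Part (3) reverses the low-dimensional conclusion. Every fixed $w<1$ is asymptotically worse than discarding the synthetic data. The weight $\ws$ multiplies the risk by $2-\ws$ instead of $\ws$, and direct pooling multiplies it by $1+m/n$. No choice of convex penalty avoids this.

Since $\ws\asymp\min(1,\sqrt{n/m})$, part (2) shows that convex learners gain at most a constant factor as long as $m/n\le(p/s)^{1-\epsilon}$ for a fixed $\epsilon>0$. For $m/n\ge p/s$ their best risk has order $\sqrt{ps}/\sqrt{nm}$. In that range Proposition~\ref{prop:spike} gives order $s\log(ep/s)/\sqrt{nm}$.

\subsection{Other Structured Classes}
The barrier arises whenever a class contains many orthogonal submodels.

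\begin{theorem}\label{thm:blocks}
If $\Theta$ contains $M$ mutually orthogonal linear subspaces of dimension $d$, then for every $w\in(0,1]$,
\[
R_w(\Theta)\ \ge\ \frac{d}{60\,n}\min\big(1,\ \ws\sqrt M\big).
\]
\end{theorem}

For example, let $\Theta$ be the $L\times L$ matrices of rank at most $r$. Disjoint blocks of $r$ rows give $d=rL$ and $M=\lfloor L/r\rfloor$. So every non-expansive learner has worst-case risk $\gtrsim rL/n$ whenever $m/n\le L/r$. The truncated singular value decomposition has risk $\lesssim rL/N$ on $N$ real observations. Corollary~\ref{cor:main} therefore gives a recursive learner with risk $\lesssim rL/\Ns$.

\section{Conclusion and Future Work}\label{sec:conclusion}

In the Gaussian sequence model, $\Ns$ is, up to constants, the largest sample size that proper recursive learning can guarantee for every model class and estimator. Tempered posterior sampling attains this order when $m\ge n$. Convex regularization of the weighted likelihood does not.

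The results have limits. Exact reversibility uses Gaussian noise with known covariance. The prior in Theorem~\ref{thm:universal} is not computationally explicit, and we bound the speed of convergence only in Proposition~\ref{prop:spike}. Theorem~\ref{thm:converse} limits what proper learners can guarantee over all classes; it does not exclude better rates on a particular class. The barrier in Section~\ref{sec:convex} uses signals of unbounded size and does not cover data-dependent tuning. Extending Theorem~\ref{thm:universal} to general density estimation, and the barrier to bounded classes, are natural next problems.

\appendix
\section{Supplement: Proofs}

\subsection{Proof of Theorem \ref{thm:gibbs}}
Let $\theta\sim\mu$ and $y\mid\theta\sim\cN(\rho\theta+w\ts,\sigma^2I_p)$. Put $a=\theta-\ts$ and $b=y-\ts$. Since $\beta=w\rho/\sigma^2$, the joint density with respect to $\pi(d\theta)\,dy$ is proportional to $e^{-H/(2\sigma^2)}$, where
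\[
H=w\rho\|a\|^2+\|b-\rho a\|^2=\rho\|a-b\|^2+w\|b\|^2 .
\]
Now $a-b=\theta-y$ and $\rho/\sigma^2=\beta/w$. So the conditional law of $\theta$ given $y$ is $Q(\cdot\mid y)$, whatever $\ts$ is. By \eqref{eq:y}, one round draws $y$ given $\theta$ and then a new $\theta'$ given $y$. Under $\mu$, the variables $\theta$ and $\theta'$ are conditionally independent and identically distributed given $y$. This proves reversibility.

From every point, the transition kernel has a strictly positive density with respect to $\mu$. It is therefore $\mu$-irreducible and aperiodic. Such a kernel with invariant probability $\mu$ converges to $\mu$ in total variation from $\mu$-almost every point \citep[Theorem 1]{tierney}. The law of $\theta_1$ is absolutely continuous with respect to $\mu$, so convergence holds from every point.

For bounded support, convergence of the risk follows. If $\theta_0$ is an atom, invariance shows that the law of $\theta_t$ is at most $\mu/\mu(\{\theta_0\})$ for all $t$. Truncating the loss then gives convergence of the risk in $[0,\infty]$. \qed

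\subsection{Proof of Theorem \ref{thm:universal}}
We use a standard change-of-measure bound.

\begin{lemma}\label{lem:shift}
Let $\E$ and $\E'$ refer to Gaussian laws with identity covariance whose means are at distance $d$. Let $0\le g\le1$ and $\E g=e^{-u^2/2}$ with $u\ge0$. Then
\[
(\E'g)^2\le e^{d^2}\,\E g\qquad\text{and}\qquad \E'g\le e^{-(u-d)_+^2/2}.
\]
\end{lemma}
\begin{proof}
The likelihood ratio has $c$-th moment $e^{c(c-1)d^2/2}$. For $c>1$, H\"older's inequality gives $\E'g\le(\E g)^{1-1/c}e^{(c-1)d^2/2}$. Take $c=2$ for the first bound. For the second take $c=u/d$ if $u>d>0$; the other cases are trivial.
\end{proof}

Let $P_\theta$ be the law of $\delta$ under $\theta\in\R^p$. For $\theta\in\Theta$ define the median error and its ball,
\[
r(\theta)=\min\{r\ge0:P_\theta(B(\theta,r))\ge\tfrac12\},\qquad B_\theta=B(\theta,r(\theta)).
\]
The function $r$ is lower semicontinuous. Indeed, suppose $\theta_j\to\theta$ and $r(\theta_j)\to r_\infty<\infty$. For each $\epsilon>0$, eventually $B_{\theta_j}\subset B(\theta,r_\infty+\epsilon)$. Also $P_{\theta_j}\to P_\theta$ in total variation. Hence $r(\theta)\le r_\infty+\epsilon$.

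\emph{Step 1: the prior.} Let
\[
\Gamma=\big\{\theta\in\Theta:\ r(\theta)\le r(z)+\tfrac13\|\theta-z\|\ \text{ for all }z\in\Theta\big\}.
\]
By Zorn's lemma, choose a maximal subset $\Lambda\subset\Gamma$ whose balls $B_\theta$ are pairwise disjoint. Since $P_\theta(B_\theta)\ge\frac12$, Lemma~\ref{lem:shift} gives
\begin{equation}\label{eq:kraft}
e^{-N\|\theta-z\|^2}\le4P_z(B_\theta)\qquad(\theta\in\Lambda,\ z\in\R^p).
\end{equation}
By disjointness, $\sum_{\theta\in\Lambda}e^{-N\|\theta-z\|^2}\le4$. So $\Lambda$ is countable. It is nonempty by Step 2, and $\beta/2\ge N$, so its counting measure is a prior.

\emph{Step 2: every $\ts\in\Theta$ is within $3r(\ts)$ of $\Lambda$.} The function $z\mapsto r(z)+\frac13\|z-\ts\|$ is lower semicontinuous and coercive. It has a minimizer $\theta'$ on the closed set $\Theta$. The triangle inequality shows that $\theta'\in\Gamma$. Comparison with $z=\ts$ gives
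\[
3r(\theta')+\|\theta'-\ts\|\le3r(\ts).
\]
By maximality, $B_{\theta'}$ meets $B_{\theta''}$ for some $\theta''\in\Lambda$. Since $\theta''\in\Gamma$,
\[
\|\theta''-\theta'\|\le r(\theta')+r(\theta'')\le2r(\theta')+\tfrac13\|\theta''-\theta'\| .
\]
Thus $\|\theta''-\theta'\|\le3r(\theta')$, and hence $\|\theta''-\ts\|\le3r(\ts)$.

\emph{Step 3: the tail.} If $x<r(\ts)$, the right side of \eqref{eq:tail} exceeds $1$. So let $x\ge r(\ts)$, and take $\theta\in\Lambda$ with $D=\|\theta-\ts\|>6x$. Step 2 and \eqref{eq:kraft} give
\[
\mu(\{\theta\})\le\frac{\mu(\{\theta\})}{\mu(\{\theta''\})}\le e^{-\beta(D^2-9x^2)/2}\le e^{-3\beta D^2/8}\le e^{-ND^2}\le4P_{\ts}(B_\theta).
\]
Because $\theta\in\Gamma$, we have $r(\theta)\le x+D/3$. Every point of $B_\theta$ is therefore at distance at least $2D/3-x>x$ from $\ts$. Summing over these disjoint balls yields
\[
\mu(\|\theta-\ts\|>6x)\le4\,\PP_{\ts}(\|\delta-\ts\|>x).
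\]
Theorem~\ref{thm:gibbs} now gives \eqref{eq:tail}. Integrating against $72x\,dx$ gives \eqref{eq:risk}. \qed

\subsection{Proofs of Theorem \ref{thm:converse} and Corollary \ref{cor:main}}
\begin{proof}[Proof of Theorem \ref{thm:converse}]
Write $\Theta=\{\theta^0,\theta^1\}$. Let $G_{ij}$ be the probability that the learner outputs $\theta^1$ when the real data come from $\theta^i$ and the synthetic data from $\theta^j$. The four data laws are equivalent. If some $G_{ij}$ is $0$ or $1$, the output is almost surely constant and the claim holds. Otherwise the two-state chain converges. Its limiting odds of error under $\theta^0$ and $\theta^1$ are
\[
o_0=\frac{G_{00}}{1-G_{01}},\qquad o_1=\frac{1-G_{11}}{G_{10}}.
\]
It suffices to prove $\max(o_0,o_1)\ge\frac12e^{-3\Ns D^2/2}$. This is clear if $G_{00}>\frac12$ or $G_{11}<\frac12$, so assume neither holds.

Write $G_{00}=e^{-u^2/2}$ and $1-G_{11}=e^{-v^2/2}$. Changing the source of the real data moves the mean of the full data vector by $a=\sqrt nD$. Changing both sources moves it by $b=\sqrt{n+m}\,D$. Lemma~\ref{lem:shift} gives $\frac12\le G_{11}\le e^{-(u-b)_+^2/2}$, so $u\le b+\sqrt{2\log2}$. The same bound holds for $v$. The lemma also gives
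\[
G_{10}\le e^{au}G_{00},\qquad 1-G_{01}\le e^{av}(1-G_{11}).
\]
Hence $o_0o_1\ge e^{-a(u+v)}$, and
\[
\max(o_0,o_1)\ge e^{-ab-a\sqrt{2\log2}}\ge\tfrac12e^{-ab-a^2/2}.
\]
Finally, $a^2\le ab=\sqrt{n(n+m)}\,D^2\le\Ns D^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
(1) If $N\le n$, take $w=1$. Add independent Gaussian noise to the real mean so that its covariance is $I_p/N$. Apply $\delta$ and output a measurably chosen nearest point of $\Theta$. The last step at most doubles the error. If $N>n$, then $7N\le n+\sqrt{nm}$ implies $N\le\sqrt{nm}/6=\beta(w^\circ)/3$, and Theorem~\ref{thm:universal} applies.

(2) On two points at distance $D$, the nearest-point estimator has risk at most $D^2e^{-ND^2/8}$. By Theorem~\ref{thm:converse}, every proper learner has worst-case risk at least $\frac13D^2e^{-3\Ns D^2/2}$. If $N>12\Ns$, the ratio tends to infinity with $D$.
\end{proof}

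\subsection{Proofs of Propositions \ref{prop:convex} and \ref{prop:spike}}
\begin{proof}[Proof of Proposition \ref{prop:convex}]
Suppose first that $m<n$, so $n\le\Ns\le2n$. We have $N\mathcal R(\Theta,N)=\mathcal R(\sqrt N\Theta,1)$. This is nondecreasing in $N$, because a convex set contains a translate of each smaller dilate. So $\mathcal R(\Theta,n)\le2\mathcal R(\Theta,\Ns)$. It suffices to take $w=1$ and project a nearly minimax estimator onto $\Theta$.

Now let $m\ge n$ and $w=w^\circ$, so $4\beta\ge\Ns$. Put $R=4\mathcal R(\Theta,4\beta)$ and
\[
K(\theta,\theta')=\big(\|\theta-\theta'\|^2-R\big)e^{-\beta\|\theta-\theta'\|^2/2}.
\]
We claim that $\iint K\,d\pi\,d\pi\le0$ for every probability measure $\pi$ on $\Theta$. Draw $(\theta,\theta')$ from the law proportional to $e^{-\beta\|\theta-\theta'\|^2/2}\pi(d\theta)\pi(d\theta')$. Let $\bar\theta=(\theta+\theta')/2\in\Theta$, and draw $Y\sim\cN(\bar\theta,I_p/(4\beta))$. The joint density is proportional to
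\[
\exp\{-\beta\|Y-\theta\|^2-\beta\|Y-\theta'\|^2\}.
\]
So $\theta$ and $\theta'$ are independent and identically distributed given $Y$. It follows that
\[
\E\|\theta-\theta'\|^2=4\,\E\big\|\bar\theta-\E[\bar\theta\mid Y]\big\|^2\le R,
\]
since a Bayes risk is at most the minimax risk. This proves the claim.

By weak compactness, some $\pi$ maximizes $\iint K\,d\pi\,d\pi$. Differentiating in the direction of a point mass at any $\ts\in\Theta$ gives
\[
\int K(\theta,\ts)\,\pi(d\theta)\le\iint K\,d\pi\,d\pi\le0 .
\]
By Theorem~\ref{thm:gibbs}, the posterior sampler with this prior has $\Err(\ts)\le R\le4\mathcal R(\Theta,\Ns)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:spike}]
The rule is \eqref{eq:Q} for a product prior on $\R^p$. Each factor is a unit mass at $0$ plus $q\sqrt{\beta/(2\pi)}$ times Lebesgue measure. Consider a coordinate with true value $a$, and put $z=\beta a^2/2$. Its stationary law is $\cN(a,1/\beta)$ with probability $q/(q+e^{-z})$, and zero otherwise. Its risk is at most $q/\beta$ if $a=0$. In general it is at most
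\[
\frac1\beta\Big(1+\frac{2z}{1+qe^z}\Big)\le\frac{1+2L}{\beta},\qquad L=\log(1+1/q).
\]
The inequality is clear for $z\le L$. For $z>L$ use $qe^z\ge e^{z-L}\ge e(z-L)$ and $eL\ge1$. Summing over coordinates gives the risk bound.

For the gap, consider the stationary pair $(\theta,y)$ in one coordinate, and let $F=\{\theta\ne0\}$. Then $\PP(F\mid y)\ge\kappa:=q\sqrt w/2$. Given $F$, the pair is bivariate normal with squared correlation $\rho$. For such a pair, $\Var(\E[g(y)\mid\theta])\le\rho\Var(g(y))$, as the Hermite expansion of $g$ shows. With $c=\E[g(y)\mid F]$ we get
\[
\kappa\,\Var(g(y))\le\E\big[(g(y)-c)^2\mathbf 1_F\big]\le w^{-1}\,\E\,\Var(g(y)\mid\theta).
\]
So the operator $T:g\mapsto\E[g(y)\mid\theta]$ has squared norm at most $1-\kappa w$ on mean-zero functions. The transition operator is $TT^*$, so its gap is at least $\kappa w$. The coordinates evolve independently, and the tensor product has the same lower bound.
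\end{proof}

\subsection{Two Lemmas on Non-Expansive Learners}
For non-expansive $A$, call $\nu(y)=y-A(y)$ its \emph{correction}. By Cauchy--Schwarz it is monotone:
\begin{equation}\label{eq:mono}
\langle\nu(y')-\nu(y),y'-y\rangle\ge0 .
\end{equation}

\begin{lemma}\label{lem:stat}
The recursion $\theta_t=A(y_t)$ has a square-integrable stationary solution, with $\theta_t$ a function of $(Z_j)_{j\le t}$. Its risk is $\Err(A,\ts)$. If non-expansive maps $A_j$ converge pointwise to $A$, then $\Err(A_j,\ts)\to\Err(A,\ts)$.
\end{lemma}
\begin{proof}
For fixed noise, one round is a $\rho$-contraction of $\theta_{t-1}$. Solutions started at $0$ in the remote past therefore converge in $L^2$ to a stationary solution. Any solution with a fixed initial value approaches it geometrically in $L^2$.

Run the stationary solutions for $A_j$ and $A$ with the same noise. Their $L^2$ distance $\Delta_j$ satisfies
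\[
\Delta_j\le\rho\Delta_j+\big(\E\|A_j(y_t)-A(y_t)\|^2\big)^{1/2},
\]
where $y_t$ is the stationary input of $A$. The last term tends to zero by dominated convergence.
\end{proof}

We work with stationary solutions from now on. The error $\varepsilon_t=\theta_t-\ts$ satisfies
\begin{equation}\label{eq:error}
\varepsilon_t=\rho\varepsilon_{t-1}+\sigma Z_t-\nu(y_t),\qquad w\,\E\varepsilon_t=-\E\nu(y_t).
\end{equation}
Unrolling $j$ rounds gives
\begin{equation}\label{eq:unroll}
\varepsilon_t+\sum_{i=0}^{j-1}\rho^i\nu(y_{t-i})=\rho^j\varepsilon_{t-j}+\sigma_jZ,\qquad \sigma_j^2=\sigma^2\sum_{i=0}^{j-1}\rho^{2i},
\end{equation}
where $Z$ is standard normal and independent of $\varepsilon_{t-j}$. If $j\le1/w$, then $\rho^{j-1}\ge1/e$, so $\sigma_j\ge\sigma\sqrt j/e$.

The next lemma describes the learner at a very large signal. Put $h(u)=\sup_y\langle\nu(y),u\rangle$.

\begin{lemma}\label{lem:limit}
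Suppose $\Err(A,au)\le R<\infty$ for all $a>0$. Then there are $a_j\to\infty$ and a non-expansive map $A'$, with correction $\nu'$, such that:
\begin{itemize}
\item[(i)] every value of $\nu'$ lies in the closure of the range of $\nu$;
\item[(ii)] $\Err(A',\theta)=\lim_j\Err(A,\theta+a_ju)$ for every $\theta$;
\item[(iii)] $\langle\nu'(z),u\rangle=h(u)$ for every $z$, and $h(u)\le w\sqrt R\,\|u\|$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $A_a(z)=A(au+z)-au$. Its correction is $\nu(au+z)$, and $\Err(A_a,\theta)=\Err(A,\theta+au)$. For the stationary solution of $A$ at $\ts=au$,
\[
\|A_a(0)\|\le\|y_t-au\|+\|\varepsilon_t\|=\|\rho\varepsilon_{t-1}+\sigma Z_t\|+\|\varepsilon_t\| .
\]
Taking expectations shows that $A_a(0)$ is bounded in $a$. By the Arzel\`a--Ascoli theorem, $A_{a_j}$ converges pointwise to a non-expansive $A'$ along some $a_j\to\infty$. This gives (i), and Lemma~\ref{lem:stat} gives (ii).

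Put $y'=a_ju+z$ in \eqref{eq:mono}, divide by $a_j$, and pass to the limit. We obtain $\langle\nu'(z),u\rangle\ge\langle\nu(y),u\rangle$ for all $y,z$. With (i), this proves the equality in (iii). The bound on $h(u)$ follows from the mean identity in \eqref{eq:error} for $A'$ at $\ts=0$, because $\Err(A',0)\le R$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sparse}}
\emph{Upper bound.} Under soft thresholding the coordinates evolve separately. The correction is at most $\lambda$ in absolute value, so by \eqref{eq:error} the bias of each coordinate is at most $\lambda/w$. A non-expansive map does not increase variance. Hence the stationary variance $v$ of a coordinate satisfies $v\le\rho^2v+\sigma^2$, that is, $v\le\tau^2$.

A zero coordinate is unbiased by symmetry and has risk $V(\lambda)\le\tau^2$. Any other coordinate has risk at most $\tau^2+\lambda^2/w^2$. This gives the upper bound. The minimum over $\lambda$ exists because $V$ is continuous by Lemma~\ref{lem:stat}.

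\emph{Lower bound.} Let $A$ have risk at most $R<\infty$ on $\Theta_s$. Let $U$ be the set of vectors with $s$ entries in $\{-1,1\}$ and all other entries zero. By Lemma~\ref{lem:limit}, $h$ is finite on $U$. Choose $u\in U$ maximizing $h$, let $S$ be its support, and put $\lambda=h(u)/s$. Then $\lambda\ge0$, since $h(u)+h(-u)\ge0$.

Apply Lemma~\ref{lem:limit} along $u$, and then successively along each coordinate vector $e_i$, $i\in S$. By (ii), each new map has risk at most $R$ at all vectors supported on $S$, so the next application is allowed. By (i), a linear functional of the correction that has become constant keeps that constant value. We end with a non-expansive $\widetilde A$ with $\Err(\widetilde A,0)\le R$. There are constants $c_i$ such that its correction satisfies, for all $z$,
\[
\widetilde\nu_i(z)=c_i\quad(i\in S),\qquad \sum_{i\in S}u_ic_i=s\lambda,\qquad \langle\widetilde\nu(z),u'\rangle\le s\lambda\quad(u'\in U).
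\]
Choose $i\in S$ with $u_ic_i\le\lambda$. For $j\notin S$, the choices $u'=u-u_ie_i\pm e_j$ give
\[
|\widetilde\nu_j(z)|\le u_ic_i\le\lambda\qquad\text{for all }z .
\]

Now run $\widetilde A$ at $\ts=0$. By \eqref{eq:error}, each coordinate $i\in S$ is a Gaussian autoregression with second moment $\tau^2+c_i^2/w^2$. By Cauchy--Schwarz, $\sum_{i\in S}c_i^2\ge s\lambda^2$. For $j\notin S$,
\[
|\varepsilon_{t,j}|\ge\big(|\rho\varepsilon_{t-1,j}+\sigma Z_{t,j}|-\lambda\big)_+ ,
\]
and $Z_{t,j}$ is independent of $\varepsilon_{t-1,j}$. The law of $|\rho x+\sigma Z_{t,j}|$ depends only on $|x|$ and is stochastically increasing in $|x|$. By induction from $t=0$, $|\varepsilon_{t,j}|$ stochastically dominates $|\xi_t|$ in \eqref{eq:xi}. Letting $t\to\infty$ gives $\E\varepsilon_{t,j}^2\ge V(\lambda)$. Summing over coordinates,
\[
R\ge s(\tau^2+\lambda^2/w^2)+(p-s)V(\lambda).
\]
This completes the proof. \qed

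\subsection{Proof of Corollary \ref{cor:sparse}}
Put $\ell=\lambda/\sigma$, $v(\ell)=V(\lambda)/\sigma^2$, $x=w\sqrt{p/s}$ and $J=\inf_{\ell\ge0}\{\ell^2+x^2v(\ell)\}$. Since $V\le\tau^2\le\sigma^2/w$, Theorem~\ref{thm:sparse} gives
\begin{equation}\label{eq:J}
\frac{s\sigma^2}{w^2}\,J\ \le\ R_w(\Theta_s)\ \le\ \frac{s\sigma^2}{w^2}\,(J+w),\qquad \frac{\sigma^2}{w^2}=\frac1n\Big(1+\frac{k\rho^2}{w^2}\Big).
\end{equation}
Let $\phi$ be the standard normal density and $\psi(\ell)=\E(|z_1|-\ell)_+^2=2\int_0^\infty t^2\phi(t+\ell)\,dt$. From $t^2+\ell^2\le(t+\ell)^2\le2t^2+2\ell^2$ we get $e^{-\ell^2}/3\le\psi(\ell)\le e^{-\ell^2/2}$. Also $\log\psi(\ell)\sim-\ell^2/2$ as $\ell\to\infty$.

\emph{Upper bounds on $J$.} Let $\ell>0$. From \eqref{eq:xi}, $(\xi_t)_+\le((\xi_{t-1})_++\sigma z_t-\lambda)_+$. Iterating shows that $(\xi_t)_+/\sigma$ is stochastically dominated by $W=\sup_{j\ge0}W_j$, where $W_j=z_1+\dots+z_j-j\ell$. By symmetry, $v(\ell)\le2\E W^2$. The process $e^{2\ell W_j}$ is a martingale, so $\PP(W>b)\le e^{-2\ell b}$. Moreover $W^2\le\sum_j(W_j)_+^2$. These two facts give
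\[
v(\ell)\le\frac1{\ell^2},\qquad v(\ell)\le\sum_{j\ge1}j\,\psi(\ell\sqrt j)\le\frac{e^{-\ell^2/2}}{(1-e^{-\ell^2/2})^2}.
\]
Taking $\ell^2=x$ gives $J\le2x$. For $x\ge2$, taking $\ell^2=4\log x$ gives $J\le4\log x+2$.

\emph{Lower bounds on $J$.} Apply \eqref{eq:unroll} to the scalar recursion. The corrections sum to at most $j\lambda$ in absolute value. By the stochastic monotonicity used above,
\begin{equation}\label{eq:Vlow}
V(\lambda)\ge\sigma_j^2\,\psi(j\lambda/\sigma_j).
\end{equation}
In particular $v(\ell)\ge\psi(\ell)$.

Suppose $\ell<1$. Take $j=\lfloor\min(\ell^{-2},w^{-1})\rfloor\ge1$. Then $j\lambda/\sigma_j\le e$, so \eqref{eq:Vlow} gives $v(\ell)\gtrsim\min(\ell^{-2},w^{-1})$. Since $x\ge w$, it follows that $\ell^2+x^2v(\ell)\gtrsim x\ge\log(1+x)$.

Suppose $\ell\ge1$. Either $\ell^2\ge\log(1+x)$, or $x>1$ and
\[
x^2v(\ell)\ge\frac{x^2}{3(1+x)}\ge\frac x6 .
\]
So $J\asymp\log(1+x)$ in all cases. Since $w\le\min(1,x)$, \eqref{eq:J} proves part (1).

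For part (3), fix $\epsilon\in(0,4)$. If $\ell^2\le(4-\epsilon)\log x$, then $x^2\psi(\ell)\ge x^{\epsilon/2-o(1)}$. Hence $J\sim4\log x\sim2\log(p/s)$, and \eqref{eq:J} applies.

For part (2), let $f\ge0$ be nondecreasing with $f(w)/w$ nonincreasing. Then
\begin{equation}\label{eq:weights}
\frac{\sigma^2}{w^2}f(w)\ge\frac{f(\ws)}{n}\qquad(0<w\le1).
\end{equation}
For $w\ge\ws$ this follows from $\sigma^2/w^2\ge1/n$. For $w<\ws$ it follows from $\sigma^2/w\ge\tau^2\ge\ws/n$, which uses \eqref{eq:C}. Taking $f(w)=\log(1+w\sqrt{p/s})$ gives the lower bound. The weight $\ws$ gives the upper bound, because there $\sigma^2/w^2=(2-\ws)/n$. \qed

\subsection{Proof of Theorem \ref{thm:blocks}}
Let $A$ have risk at most $R<\infty$ on $\Theta$. Let $\Pi_1,\dots,\Pi_M$ be the orthogonal projections onto the subspaces. Apply Lemma~\ref{lem:limit}(iii) to every unit vector in each subspace. This gives $\|\Pi_b\nu(y)\|\le w\sqrt R$ for all $b$ and $y$.

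Take $\ts=0$. By orthogonality, $\E\|\Pi_b\varepsilon_t\|^2\le R/M$ for some $b$. Project \eqref{eq:unroll} onto that subspace and take $L^2$ norms:
\[
\sigma_j\sqrt d\le\sqrt R\,\big(M^{-1/2}+jw\big).
\]
If $w\sqrt M\ge1$, the choice $j=1$ gives $R\ge d\sigma^2/(4w^2)$. Otherwise take $j=\lfloor1/(w\sqrt M)\rfloor$. Then $1/(2w\sqrt M)\le j\le1/w$, and $R\ge d\sigma^2\sqrt M/(8e^2w)$. In both cases
\[
R\ge\frac{d\sigma^2}{60\,w^2}\min(1,w\sqrt M).
\]
Now apply \eqref{eq:weights} with $f(w)=\min(1,w\sqrt M)$. \qed

\end{document}
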